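# Learning Any Monotone Pooling Rule from Bags of Independent Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiple instance classifier scores the instances of a bag and then pools the scores. The maximum gives a local representation and the mean a global one, and the right choice is rarely known in advance. This paper studies the cost of learning the pooling rule itself. The $m$ instances of a bag are i.i.d. from an arbitrary distribution on $\mathbb R^d$, possibly shifted by an observed, independent global vector. The label probability is an unknown monotone, permutation-invariant function of unknown linear scores. We reduce this problem in polynomial time to the case of known scores. We then show that, with known scores, the number of bags needed for squared error $\varepsilon$ is

$$\exp\tilde\Theta\Big(\min\Big\{\frac{\sqrt{\log m}}{\varepsilon},\ \Big(\frac{\log m}{\varepsilon}\Big)^{2/3}\Big\}\Big),$$

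where the lower bound holds for large $m$ and $1/m\le\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ an absolute constant. An explicit global embedding of the bag attains the upper bound. Hence all such rules are learnable in time polynomial in $d$ and $m$ at every fixed accuracy. For noiseless additive rules, including any fixed mixture of maximum and mean, the time is also polynomial in $1/\varepsilon$.

## 1. Introduction

In *Multiple Instance Learning (MIL)*, a label is attached to a whole bag of instances (Dietterich et al., 1997). A method must therefore decide how the instances combine. A ***local representation*** lets the highest instance score decide (Andrews et al., 2003), and a ***global representation*** summarizes the whole bag. Neither wins on every dataset (Ray & Craven, 2005).

In (Zhang et al., 2013), the MILEAGE framework was proposed to learn a convex combination of the two. Its objective is non-convex, so training need not find a good classifier even when one exists. Moreover, maximum and mean are only two of many reasonable summaries. A label might depend on the ten highest scores, on the median, or on an interaction between several quantiles. The underlying question is whether the right way to pool can be learned together with the instance scores, efficiently, and without fixing a parametric form.

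This paper answers the question in the classical model of independent instances. The pooling rule need only ignore the order of the instances and never penalize a higher score. The instance distribution is arbitrary, and no margin or smoothness is assumed. Let

$$L=\log_2(2m),\qquad \kappa=\min\{\sqrt L/\varepsilon,\ (L/\varepsilon)^{2/3}\}. \tag{1}$$

We give an algorithm that reaches squared error $\varepsilon$ in time $\mathrm{poly}(d,m)\exp(O(\kappa\log^2\kappa))$. For large $m$ and $1/m\le\varepsilon\le\varepsilon_0$, every algorithm needs $\exp(\Omega(\kappa))$ bags, even if it is given the scores. At a fixed small error, the cost of not knowing the pooling rule is thus larger than every power of $\log m$ and smaller than every power of $m$. For noiseless additive rules, which include the MILEAGE classifier with a fixed mixing weight, we obtain time $\mathrm{poly}(d,m,1/\varepsilon)$.

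The method uses both representations in turn. A local stage ranks the instances, treating each as if it carried the label of its bag. A global stage maps the ranks to one vector, in which every monotone pooling rule is approximately linear. The main technical result is a bound on the influence that each scale of the order statistics can have on such a rule.

## 2. Methodology

### 2.1. Problem Statement and Notation

An example is $(X_0,X_1,\dots,X_m,Y)$, with $X_j\in\mathbb R^d$ and $Y\in\{0,1\}$. A ***pooling rule*** is a Borel function $G(t_0,\dots,t_m)$ with values in $[0,1]$ that is nondecreasing in every argument and symmetric in $t_1,\dots,t_m$. We make two assumptions.

**(A1)** $X_0,\dots,X_m$ are independent, and $X_1,\dots,X_m$ have the same distribution.

**(A2)** $P(Y=1\mid X)=G(t)$ for a pooling rule $G$, where $t_0=\mathbf w_0^TX_0$ and $t_j=\mathbf w^TX_j$ for $j\ge1$.

The distributions, the weights and $G$ are all unknown. Taking $X_0=0$ gives ordinary i.i.d. bags. Alternatively, $X_0$ is an observed global vector and the instances are $X_0+X_j$. The instances are then dependent, and the expected positive ratio varies from bag to bag.

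A learner has ***error*** $\varepsilon\in(0,1/2]$ if, with probability at least $0.99$, it returns a predictor $F$ with values in $[0,1]$ and $E(F(X)-G(t))^2\le\varepsilon$. The predictor may be randomized and need not have the form (A2). If $G$ is $\{0,1\}$-valued, thresholding $F$ at $1/2$ misclassifies with probability at most $4\varepsilon$.

A rule is ***additive*** if, for nondecreasing real functions $\psi_0,\dots,\psi_m$,

$$G(t)=\mathbf 1\Big\{\psi_0(t_0)+\sum_{k=1}^m\psi_k(t_{(k)})>0\Big\}, \tag{2}$$

where $t_{(1)}\le\dots\le t_{(m)}$ are the sorted instance scores.

The ***rank problem*** is the case of known, uniform scores. The learner sees $U$, uniform on $(0,1)^{m+1}$, and a label with conditional mean $g(U)$, where $g$ is a pooling rule.

Throughout, $n=m+1$, and $c,C$ are positive absolute constants that may change between occurrences. Sample bounds hold for all distributions. Time bounds are for rational inputs and hide a polynomial factor in the bit length of the training data. They count arithmetic operations, square roots and draws of uniform random numbers.

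### 2.2. Method

**Local stage.** For each $j$, the procedure of Section 2.3 is run on the pairs $(X_j,Y)$. It returns an estimate $p_j$ of $E[Y\mid X_j]$ with polynomially many values. The probabilities of these values are estimated by positive numbers that sum to one. The interval $(0,1)$ is cut into consecutive pieces of these lengths, in increasing order of value. The ***rank*** $R_j$ is a uniform random point of the piece that belongs to $p_j(X_j)$.

**Global stage.** This stage is designed for the rank problem and is applied with $R$ in place of $U$. Let $V_1\le\dots\le V_m$ be the sorted values of $U_1,\dots,U_m$, and put $V_0=0$ and $V_n=1$.

Starting from $[0,n]$, split every integer interval $I=[a,b]$ of length $|I|=b-a\ge2$ at $k_I=\lfloor(a+b)/2\rfloor$. The intervals that are split are called ***nodes***. For each node, put

$$\beta_I=\frac{V_{k_I}-V_a}{V_b-V_a},\qquad Z_I=F_I(\beta_I), \tag{3}$$

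where $F_I$ is the distribution function of $\mathrm{Beta}(k_I-a,\,b-k_I)$. Given the order statistics outside the interior of $I$, those inside are sorted i.i.d. uniform points of $(V_a,V_b)$. Hence the $\beta_I$ are independent and have these Beta laws.

The variables $Z_I$ and $Z_0=U_0$ are therefore i.i.d. uniform. We call them the ***coordinates*** of the bag. Each $V_k$ is built by repeated convex combinations and is nondecreasing in each $\beta_I$. So every pooling rule is a nondecreasing function of the coordinates.

Let $\Delta_I=\min\{a,n-b\}$. The ***level*** of a node is the integer $\ell\ge0$ with

$$2^\ell\le1+\Delta_I/|I|<2^{\ell+1}.$$

The coordinate $Z_0$ has level $0$. Level $0$ describes the bag at geometrically spaced ranks, from the extremes to the median. Higher levels add finer detail.

Recall that the Walsh functions are a $\pm1$-valued orthonormal basis of $L^2(0,1)$. For $K$ a power of two, the first $K$ of them span the step functions on $K$ equal bins. The ***global embedding*** $\Psi(\ell_1,K,r)$ consists of all products of these $K$ functions over at most $r$ distinct coordinates of level below $\ell_1$. The predictor is

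$$\hat g=\sum_{\chi\in\Psi}\hat E[Y\chi]\,\chi, \tag{4}$$

clipped to $[0,1]$, where $\hat E$ denotes a sample average.

**Global stage for additive rules.** Here a linear program replaces (4). Put $b_0=\lceil KU_0\rceil$ and $b_k=\lceil KV_k\rceil$ for $1\le k\le m$. Call an example *interior* if every $b_k$ lies in $\{2,\dots,K-1\}$. The unknowns are numbers $a_{k,1}\le\dots\le a_{k,K-1}$ for $0\le k\le m$. With $S(b)=\sum_ka_{k,b_k}$, require on all interior training examples that

$$S(b)\ge1\ \text{ if }Y=1,\qquad S(b-\mathbf 1)\le0\ \text{ if }Y=0. \tag{5}$$

The prediction is $1$ exactly on the interior examples with $S(b)>0$.

### 2.3. Rescaling Method for Single-Instance Regression

The local stage must fit $E[Y\mid X]=u(\mathbf w^TX)$ for an arbitrary nondecreasing $u$. Write $z=(x,1)\in\mathbb R^D$, where $D=d+1$. For an invertible matrix $A$, define

$$\omega(z)=(1+\|Az\|^2)^{-1/2},\qquad\phi(z)=\omega(z)Az,\qquad M=\hat E[\phi\phi^T]+\tau AA^T.$$

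Start from $A=I$. While some unit vector $\xi$ has $\xi^TM\xi<\alpha$ or $\xi^TM\xi>4\alpha$, update

$$A\leftarrow\big(I+(\sqrt\sigma-1)\xi\xi^T\big)A, \tag{6}$$

with $\sigma=2$ in the first case and $\sigma=1/2$ in the second. The parameters $\alpha$ and $\tau$ are set in Supplement A. When the loop stops, the weak learner considers $\omega$ and the $D$ entries of $\phi$. It returns the one, $h$, whose sample covariance with $Y$ is largest in absolute value.

The weak learner is then boosted, starting from a constant predictor. Each round draws fresh examples and runs the weak learner on every level set of the current predictor. On that set, the new predictor is

$$\hat EY+\widehat{\mathrm{Cov}}(h,Y)\,(h-\hat Eh), \tag{7}$$

clipped to $[0,1]$ and rounded to a fixed grid.

| Step | Operation |
|---|---|
| 1 | Fit $p_j$ to the pairs $(X_j,Y)$ by (6) and (7). |
| 2 | Convert the values $p_j(X_j)$ of fresh bags into ranks $R_j$. |
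| 3 | Compute the coordinates (3) and fit (4). For an additive rule, solve (5) instead. |
| 4 | On a new bag, compute its ranks and apply the fitted rule. |

*Table 1.* The two-stage method.

## 3. Discussions and Theoretical Analysis

The method is summarized in Table 1. Its closest predecessor is (Blum & Kalai, 1998), which reduces MIL with i.i.d. instances to learning with classification noise. Together with (Blum et al., 1998), this learns max-pooled halfspaces in polynomial time under any instance distribution. That reduction needs hidden binary instance labels, which a mixture of maximum and mean does not have.

In (Sabato & Tishby, 2012), sample bounds are proved for dependent instances and a known pooling function. In (Goel & Klivans, 2019), dependent instances are also allowed, with running time polynomial for halfspaces of constant margin. The present results need independence, but they need neither a margin nor a prescribed form of pooling.

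Single-instance regression with a monotone link is treated in (Kalai, 2004; Kalai & Sastry, 2009; Kakade et al., 2011) under Lipschitz assumptions. The links that arise here need not be Lipschitz, so we prove the version we need. Its boosting scheme follows (Mansour & McAllester, 2002; Kalai, 2004). Its rescaling is a regularized scatter estimator (Maronna, 1976), used much as Forster's transform is used in (Diakonikolas et al., 2021).

Without symmetry, learning a monotone function of $m$ independent variables takes $\exp\tilde\Theta(\min\{\sqrt m/\varepsilon,m\})$ examples (Bshouty & Tamon, 1996; Black, 2024). This is the best earlier upper bound we know for the rank problem. We keep the low-degree method of those works, which goes back to (Linial et al., 1993), but apply it in the coordinates (3). Our lower bound uses a Poisson version of the random monotone functions of (Talagrand, 1996).

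Some restriction on dependence is unavoidable. If the $j$-th instance holds a common point $x$ in the $j$-th of $m$ coordinate blocks, then max pooling expresses any union of $m$ halfspaces. Such unions are hard to learn under lattice assumptions (Klivans & Sherstov, 2009).

Theorem 1 removes the unknown scores. Let $Q_j$ be the quantile function of $t_j$, and put $g(U)=G(Q_0(U_0),\dots,Q_m(U_m))$. This is a pooling rule, and it is additive if $G$ is.

**Theorem 1:** Assume (A1) and (A2). Suppose an algorithm uses $N$ examples of the rank problem for $g$ and reaches squared error $\varepsilon$ with probability $0.999$. Then running it after the local stage gives a learner with error $2\varepsilon$. The local stage uses $\mathrm{poly}(d,m,N,1/\varepsilon)$ examples and time.

**Proof:** Let $u_j(s)$ be the mean of $G(t)$ when $t_j$ is fixed at $s$. This function is nondecreasing, and independence gives $E[Y\mid X_j]=u_j(t_j)$.

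Put $\delta=\min\{\varepsilon,1/N\}/(10^4n)$. By Lemma 2 of Supplement A and Hoeffding's inequality, polynomially many examples ensure the following for all $j$, with probability $0.999$. First, $E|p_j(X_j)-u_j(t_j)|\le\delta$. Second, the law of $R_j$ is within total variation distance $\delta$ of uniform.

Using extra randomness, independently for each $j$, couple $R_j$ to a uniform $U_j$ with $P(R_j\ne U_j)\le\delta$. By construction, $p_j(X_j)=P_j(R_j)$ for a nondecreasing step function $P_j$. Hence $E|P_j(U_j)-u_j(t_j)|\le2\delta$.

Put $\hat t_j=Q_j(U_j)$, which has the law of $t_j$. Both $P_j(U_j)$ and $u_j(\hat t_j)$ are nondecreasing in $U_j$. The monotone coupling of two laws on the line minimizes the expected distance, so $E|P_j(U_j)-u_j(\hat t_j)|\le2\delta$ as well. Therefore

$$E|u_j(t_j)-u_j(\hat t_j)|\le4\delta.$$

Now replace $t_j$ by $\hat t_j$ inside $G$, one index at a time. At step $j$, the other arguments have their original joint law and are independent of $(t_j,\hat t_j)$. Given this pair, the change in $G$ has constant sign. Its expected absolute value is thus exactly $|u_j(t_j)-u_j(\hat t_j)|$. Summing over $j$,

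$$E|G(t)-g(U)|\le4n\delta.$$

Generate $Y$ and a label $Y^*$ by comparing one independent uniform variable with $G(t)$ and $g(U)$, respectively. Then $(U,Y^*)$ is an example of the rank problem, and it differs from $(R,Y)$ with probability at most $5n\delta$. So all $N$ training examples agree with probability at least $0.999$. On a test example, the two expected squared errors differ by at most $P(R\ne U)+2E|G(t)-g(U)|\le9n\delta\le\varepsilon$. □

The next theorem is the key structural fact. The ***influence*** $\mathrm{Inf}_I(g)$ is the variance of $g$ over the coordinate $Z_I$, averaged over the other coordinates.

**Theorem 2:** There are at most $C2^\ell L$ coordinates of level $\ell$. For every pooling rule $g$ on $(0,1)^{m+1}$ with the uniform distribution,

$$\sum_{I\text{ of level }\ell}\mathrm{Inf}_I(g)\le C(\ell+1)\,2^{-\ell/2}\sqrt L.$$

**Proof:** See Supplement B. □

The total influence is therefore $O(\sqrt{\log m})$. In the original variables $U_j$, the thresholded mean already has total influence of order $\sqrt m$.

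**Theorem 3:** The parameters of $\Psi$ can be chosen, depending only on $m$ and $\varepsilon$, so that the following hold.

(a) $|\Psi|\le\exp(O(\kappa\log^2\kappa))$, and under the uniform distribution every pooling rule is within mean squared distance $\varepsilon$ of the span of $\Psi$.

(b) The rank problem is learnable with error $\varepsilon$ from $\exp(O(\kappa\log^2\kappa))$ examples.

(c) Under (A1) and (A2), there is a learner with error $\varepsilon$ that uses $\mathrm{poly}(d,m)\exp(O(\kappa\log^2\kappa))$ examples and time.

If $\varepsilon\ge L^{-1/2}$, all three exponents improve to $O(\kappa\log\kappa)$.

**Proof:** Note that $\log(L/\varepsilon)\le2\log\kappa$. By Theorem 2, the coordinates of level at least $\ell$ have total influence at most $T(\ell)=C(\ell+1)2^{-\ell/2}\sqrt L$.

Choose $\ell_1=O(\log\kappa)$ with $T(\ell_1)\le\varepsilon/3$. The number $N_1$ of coordinates of level below $\ell_1$ is $\kappa^{O(1)}$. Let $K$ be the least power of two with $K\ge3N_1/\varepsilon$. Let $\ell_0\ge0$ be the least integer with $2^{\ell_0}\ge(\varepsilon\sqrt L)^{-2/3}$, and put

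$$r=\#\{\text{coordinates of level}<\ell_0\}+\lceil3T(\ell_0)/\varepsilon\rceil.$$

If $\varepsilon\ge L^{-1/2}$, then $\ell_0=0$ and $r=O(\sqrt L/\varepsilon)=O(\kappa)$. Otherwise both $2^{\ell_0}L$ and $2^{-\ell_0/2}\sqrt L/\varepsilon$ are of order $(L/\varepsilon)^{2/3}=\kappa$, so $r=O(\kappa\log\kappa)$. The size bounds follow from $|\Psi|\le(N_1K+1)^r$.

Expand $g$ in the product Walsh basis of the coordinates. Then $\mathrm{Inf}_I(g)$ is the sum of the squared coefficients of the basis functions that involve $Z_I$. Every basis function outside $\Psi$ is of one of three kinds.

1. It involves a coordinate of level at least $\ell_1$. These functions carry weight at most $T(\ell_1)\le\varepsilon/3$.
2. It involves more than $r$ coordinates, and hence more than $3T(\ell_0)/\varepsilon$ of level at least $\ell_0$. By Markov's inequality, these functions carry weight at most $\varepsilon/3$.
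3. It involves only coordinates of level below $\ell_1$, but is not constant on the cells of the grid with $K$ bins per coordinate.

Let $\bar g$ be the conditional expectation of $g$ given the coordinates of level below $\ell_1$. It is nondecreasing, and the weight of the third kind is its expected variance within a cell. Along any axis-parallel line, the oscillations of $\bar g$ over the $K$ bins sum to at most one. The Efron–Stein inequality, applied in each cell, therefore bounds this weight by $N_1/K\le\varepsilon/3$. This proves (a).

With $N$ examples, each coefficient in (4) is unbiased and has variance at most $1/N$. For $N\ge1000|\Psi|/\varepsilon$, Markov's inequality gives squared error at most $2\varepsilon$ with probability $0.999$. Each feature is computable in time $\mathrm{poly}(m,\kappa)$, because $F_I$ is a polynomial of degree at most $m$. Changing $\varepsilon$ by a constant factor gives (b), and Theorem 1 then gives (c). □

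Both terms in the definition of $\kappa$ are necessary.

**Theorem 4:** There are absolute constants $c,\varepsilon_0,m_0>0$ such that the following hold for $m\ge m_0$ and $1/m\le\varepsilon\le\varepsilon_0$.

(a) Every learner with error $\varepsilon$ for the rank problem needs at least $e^{c\kappa}$ examples, even if the rule is $\{0,1\}$-valued and ignores $U_0$.

(b) If a linear space of functions approximates every pooling rule within mean squared distance $\varepsilon$ under the uniform distribution, its dimension is at least $e^{c\kappa}$.

**Proof:** See Supplement C. □

Theorems 3 and 4 locate the accuracy attainable with polynomial resources, up to a factor of $\log L$. Error $(\log L)/\sqrt L$ is attainable in time $\mathrm{poly}(d,m)$, while error $o(1/\sqrt L)$ requires $m^{\omega(1)}$ bags. For additive rules there is no such barrier.

**Theorem 5:** Assume (A1) and (A2), with $G$ of the form (2) for unknown $\psi_0,\dots,\psi_m$. Then there is a learner with error $\varepsilon$ that uses $\mathrm{poly}(d,m,1/\varepsilon)$ examples and time.

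**Proof:** By Theorem 1, it suffices to treat the rank problem. Write $\psi_k$ for the functions that define $g$, and take $K=\lceil6n/\varepsilon\rceil$. Since $(b_k-1)/K<V_k\le b_k/K$, and likewise for $U_0$, a large positive multiple of $a_{k,i}=\psi_k(i/K)$ satisfies (5). So a solution is found in polynomial time.

On interior examples, consider the events $\{Y=1,\ S(b)\le0\}$ and $\{Y=0,\ S(b-\mathbf 1)>0\}$. Neither contains a training example. As the unknowns vary, each ranges over a class of VC dimension at most $nK$. By the $\varepsilon$-net theorem (Blumer et al., 1989), $O((nK/\varepsilon)\log(1/\varepsilon))$ examples make both probabilities at most $\varepsilon/4$, with confidence $0.999$.

Any other mistake on an interior example satisfies $S(b-\mathbf 1)\le0<S(b)$. For an unsorted vector $v$ of bins, let $H(v)$ indicate that $S$ is positive after the instance entries are sorted. The function $H$ is nondecreasing, so this event has probability

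$$K^{-n}\sum_{v\in\{2,\dots,K-1\}^n}\big(H(v)-H(v-\mathbf 1)\big)\le\frac nK.$$

Indeed, every positive term cancels unless some entry of $v$ equals $K-1$. Finally, an example fails to be interior with probability at most $2n/K$. The total error is at most $\varepsilon/2+3n/K\le\varepsilon$. □

## 4. Applications

### 4.1. The MILEAGE Classifier

The classifier of (Zhang et al., 2013) thresholds $\lambda\max_j\mathbf w^T\mathbf B_j+(1-\lambda)\mathbf w^T\mathbf B$, where $\mathbf B$ is the global vector and the $\mathbf B_j$ are the instances. Suppose that $\lambda\in[0,1]$ is unknown but common to all bags.

If the instances are i.i.d. and $\mathbf B$ is their mean, this score is $\lambda t_{(m)}+\frac{1-\lambda}m\sum_kt_{(k)}$. If $\mathbf B=X_0$ and $\mathbf B_j=X_0+X_j$, it is $t_0+\lambda t_{(m)}$. Both rules are additive. With noiseless labels, Theorem 5 therefore learns them in fully polynomial time, with no margin assumption and no restriction on the positive ratios.

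Theorem 3 covers noisy labels and weights $\lambda$ that vary between bags, provided the resulting label probability satisfies (A2).

### 4.2. Other Pooling Rules

Thresholded top-$k$ averages, quantiles, log-sum-exp and noisy-or are also additive. The single algorithm of Theorem 5 learns all of them without being told which one is in use.

No short list of such summaries is enough in general. By Theorem 4(b), at a small fixed error, linear combinations of $\mathrm{polylog}(m)$ prescribed statistics cannot approximate every pooling rule. By Theorem 3(a), $m^{o(1)}$ statistics can.

## 5. Conclusions

For independent instances with linear scores, the choice between local and global representations can be left to the data, as can every monotone rule between them. Learning the scores adds only polynomial overhead. Learning the rule takes $\exp\tilde\Theta(\kappa)$ bags in the range of Theorem 4, and an explicit global embedding attains this bound. Several questions remain: (1) whether the factor $\log^2\kappa$ in the exponent can be removed; (2) whether Theorem 5 extends to noisy labels; (3) which forms of unobserved dependence within a bag still allow a reduction like Theorem 1.

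## References

Andrews, S., Tsochantaridis, I., and Hofmann, T. Support vector machines for multiple-instance learning. In *NIPS*, 2003.

Black, H. Nearly optimal bounds for sample-based testing and learning of $k$-monotone functions. In *RANDOM*, 2024.

Blum, A. and Kalai, A. A note on learning from multiple-instance examples. *Machine Learning*, 30, 1998.

Blum, A., Frieze, A., Kannan, R., and Vempala, S. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22, 1998.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36, 1989.

Bobkov, S. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 27, 1999.

Bshouty, N. and Tamon, C. On the Fourier spectrum of monotone functions. *J. ACM*, 43, 1996.

Diakonikolas, I., Kane, D., and Tzamos, C. Forster decomposition and learning halfspaces with noise. In *NeurIPS*, 2021.

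Dietterich, T., Lathrop, R., and Lozano-Pérez, T. Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence*, 89, 1997.

Goel, S. and Klivans, A. Learning neural networks with two nonlinear layers in polynomial time. In *COLT*, 2019.

Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Kakade, S., Kalai, A., Kanade, V., and Shamir, O. Efficient learning of generalized linear and single index models with isotonic regression. In *NIPS*, 2011.

Kalai, A. Learning monotonic linear functions. In *COLT*, 2004.

Kalai, A. and Sastry, R. The Isotron algorithm: High-dimensional isotonic regression. In *COLT*, 2009.

Klivans, A. and Sherstov, A. Cryptographic hardness for learning intersections of halfspaces. *J. Comput. Syst. Sci.*, 75, 2009.

Linial, N., Mansour, Y., and Nisan, N. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 40, 1993.

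Mansour, Y. and McAllester, D. Boosting using branching programs. *J. Comput. Syst. Sci.*, 64, 2002.

Maronna, R. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 4, 1976.

Ray, S. and Craven, M. Supervised versus multiple instance learning: An empirical comparison. In *ICML*, 2005.

Rényi, A. On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.*, 4, 1953.

Sabato, S. and Tishby, N. Multi-instance learning with any hypothesis class. *JMLR*, 13, 2012.

Schrijver, A. *Theory of Linear and Integer Programming*. Wiley, 1986.

Talagrand, M. How much are increasing sets positively correlated? *Combinatorica*, 16, 1996.

Zhang, D., He, J., Si, L., and Lawrence, R. MILEAGE: Multiple Instance LEArning with Global Embedding. In *ICML*, 2013.

## Supplemental Materials

### A. Single-Instance Regression

In this section, $u$ also denotes the variable $u(\mathbf w^Tx)\in[0,1]$.

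**Lemma 1:** Let $0<\eta\le1$. For any finite sample, $\alpha$ and $\tau$ can be chosen without the labels so that the loop (6) stops in time polynomial in $d$, $1/\eta$ and the size of the sample. If $\widehat{\mathrm{Var}}(u)\ge\eta$, then one of $\omega,\phi_1,\dots,\phi_D$ has sample covariance with $u$ at least $\eta^2/(256D^{3/2})$ in absolute value.

**Proof:** *Choice of parameters.* For a number $\bar u$, consider the following constraints on $\mathbf a\in\mathbb R^D$, over all sample points $z,z'$:

$$\mathbf a^T(z-z')\ge0\text{ if }u>u',\qquad\mathbf a^Tz\ge1\text{ if }u>\bar u,\qquad\mathbf a^Tz\le-1\text{ if }u<\bar u. \tag{8}$$

Since the link is nondecreasing, a multiple of $(\mathbf w,-\theta)$ satisfies them for a suitable $\theta$. Only finitely many systems (8) can arise on given points. So some $W\ge1$, depending only on the points, bounds the norm of a solution of every feasible one. For rational points, $\log W$ can be taken to be a fixed polynomial in $d$ and their bit length (Schrijver, 1986, Chapter 10). Put $\alpha=\eta/(16D)$ and $\tau=\eta/(2W^2)$.

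*Termination.* Define

$$\Phi(A)=\hat E\ln(1+\|Az\|^2)+\tau\|A\|_F^2-2\alpha\ln\det(AA^T).$$

The update (6) adds $(\sigma-1)(\xi^TAz)^2$ to $\|Az\|^2$. Since $\ln(1+s)\le s$, it changes $\Phi$ by at most

$$(\sigma-1)\xi^TM\xi-2\alpha\ln\sigma\le-\alpha/3.$$

Each eigenvalue $s$ of $AA^T$ satisfies $\tau s-2\alpha\ln s\ge-\ln(1/\tau)$, so $\Phi\ge-D\ln(1/\tau)$. The initial value $\Phi(I)$ is polynomially bounded, and hence so is the number of updates. A suitable $\xi$ is found by symmetric Gaussian elimination on $M-\alpha I$ or $4\alpha I-M$.

*Covariance.* At termination, $\alpha I\preceq M\preceq4\alpha I$. Therefore

$$\hat E(1-\omega^2)=\hat E\|\phi\|^2\le4\alpha D=\eta/4.$$

Put $\bar u=\hat E[\omega u]/\hat E\omega$. Since $\hat E|u-\bar u|\ge\widehat{\mathrm{Var}}(u)\ge\eta$, we get $\hat E[\omega^2|u-\bar u|]\ge3\eta/4$. By the choice of $\bar u$, it follows that

$$s:=\hat E[\omega(u-\bar u)_+]=\hat E[\omega(\bar u-u)_+]\ge\eta/4.$$

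Let $\mathbf a$ solve (8) with $\|\mathbf a\|\le W$. Put $f=\mathbf a^Tz$ and $\mathbf v=A^{-T}\mathbf a\ne0$, so that $\mathbf v^T\phi=\omega f$. By (8), $f^2\ge|u-\bar u|$, and hence $\hat E[\omega^2f^2]\ge3\eta/4\ge\tau\|\mathbf a\|^2$. Using $\|\phi\|\le1$,

$$\alpha\|\mathbf v\|^2\le\mathbf v^TM\mathbf v=\hat E[\omega^2f^2]+\tau\|\mathbf a\|^2\le2\|\mathbf v\|\,\hat E[\omega|f|]. \tag{9}$$

Let $\mathbf q=\hat E[\omega]\,\widehat{\mathrm{Cov}}(u,\phi)-\widehat{\mathrm{Cov}}(u,\omega)\,\hat E[\phi]$. With primes denoting an independent sample point,

$$\mathbf v^T\mathbf q=\tfrac12\hat E\big[\omega\omega'(u-u')(f-f')\big].$$

Every term is nonnegative by (8). If $f\ge0>f'$, then $u\ge\bar u\ge u'$, and so

$$(u-u')(f-f')\ge(\bar u-u')f+(u-\bar u)|f'|.$$

Keeping only these pairs and their reversals gives $\mathbf v^T\mathbf q\ge s\,\hat E[\omega|f|]$. By (9), $\|\mathbf q\|\ge s\alpha/2\ge\eta^2/(128D)$. Finally, $\|\mathbf q\|$ is at most $\sqrt D+1\le2\sqrt D$ times the largest of the $D+1$ absolute covariances. □

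**Lemma 2:** Suppose $Y\in\{0,1\}$ and $E[Y\mid X]=u(\mathbf w^TX)$, with $u$ nondecreasing. Using $\mathrm{poly}(d,1/\delta,\log(1/\delta'))$ examples and time, the method of Section 2.3 returns a function $p$ with $\mathrm{poly}(d,1/\delta)$ values. With probability at least $1-\delta'$, it satisfies $E(p-u)^2\le2\delta$.

**Proof:** Put $\eta=\delta/4$ and $\gamma=\eta^2/(512D^{3/2})$. As $A$ varies, the subgraphs of $\omega$ and $\phi_i$ are described by a bounded number of polynomial inequalities of bounded degree in $D^2$ parameters. These functions therefore form a class of pseudo-dimension $\mathrm{poly}(d)$ (Goldberg & Jerrum, 1995).

By uniform convergence, a polynomial sample makes $\widehat{\mathrm{Cov}}(h,u)$ and $\widehat{\mathrm{Cov}}(h,Y)$ differ from $\mathrm{Cov}(h,u)$ by at most $\gamma/3$, for all $h$ in the class. It also estimates $\mathrm{Var}(u)$ within $\eta$. By Lemma 1, the weak learner then achieves $|\mathrm{Cov}(h,u)|\ge\gamma$ whenever $\mathrm{Var}(u)\ge\delta/2$. The same holds conditionally on any event determined by $X$, since such conditioning preserves the model.

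Let the rounding grid have spacing $\zeta$, a small constant multiple of $\gamma^2\delta$, and $K=O(1/\zeta)$ points. In each round, draw enough examples to run the weak learner on every level set of mass at least $\zeta/K$, and to estimate the coefficients of (7) there within $\zeta$. Predict $0$ on level sets that receive too few examples. These have total mass at most $\zeta$.

With exact coefficients, (7) has conditional squared error at most $\mathrm{Var}(u)-\mathrm{Cov}(h,u)^2$, because $\mathrm{Var}(h)\le1$. Estimation, rounding and the neglected sets add $O(\zeta)$ in total. Clipping does not increase the error.

Let $v=E\,\mathrm{Var}(u\mid p)$, which is at most the current error. If $v\le\delta$, the new error is at most $2\delta$. If $v>\delta$, the level sets with conditional variance at least $\delta/2$ have mass at least $\delta/2$. The treated ones among them have mass at least $\delta/4$, so the new error is at most $v-\gamma^2\delta/8$.

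Thus $\lceil8/(\gamma^2\delta)\rceil$ rounds suffice. A union bound over rounds and level sets gives the stated confidence. □

### B. Proof of Theorem 2

*Step 1: counting nodes.* Nodes of the same length $s$ have disjoint interiors. Those of level $\ell$ lie within distance $2^{\ell+1}s$ of an endpoint of $[0,n]$, so there are at most $2^{\ell+2}$ of them. Each depth of the tree has at most two lengths, and there are $O(L)$ depths. This gives at most $C2^\ell L$ coordinates of level $\ell$.

Suppose $\ell\ge1$, and let $a<k<b$ for a node $I=[a,b]$ of level $\ell$. Then

$$2^{\ell-1}|I|\le\Delta_I\le\min\{k,n-k\}\le2^{\ell+1}|I|. \tag{10}$$

The nodes with $k$ in their interior form a chain, and each child has at most $2/3$ of the length of its parent. By (10), each $k$ is interior to at most four nodes of level $\ell$.

*Step 2: a linear bound on influence.* Let $f:(0,1)\to[0,1]$ be nondecreasing, and let $Z,Z'$ be independent and uniform. Then

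$$\mathrm{Var}f(Z)\le\tfrac12E|f(Z)-f(Z')|=E[f(Z)(2Z-1)].$$

Hence $\mathrm{Inf}_I(g)\le J_I:=E[g\,(2Z_I-1)]$. The variables $2Z_I-1$ are independent and centered. By the Cauchy–Schwarz inequality, the sum of $J_I$ over the $O(L)$ coordinates of level $0$ is $O(\sqrt L)$.

Now fix $\ell\ge1$. Each $J_I$ is continuous in $g$ for the $L^1$ norm, so we may assume that $g$ is smooth. Indeed, clamping the arguments away from $0$ and $1$ and convolving with a product mollifier preserves monotonicity, symmetry and the range.

*Step 3: a bound on the total slope.* Let $\mu_k\ge0$ be the partial derivative of $g$ in its $k$-th instance argument, evaluated at $(U_0,V_1,\dots,V_m)$. With $\bar s=\min\{s,1-s\}$, put

$$\varphi(s)=\sqrt{\bar s+1/n}-\sqrt{1/n}.$$

This function is nonnegative and vanishes at $0$ and $1$. It satisfies $\int_0^1\varphi'^2=\frac12\ln(1+n/2)\le L$, and $\varphi(s)\ge\sqrt{\bar s}/4$ whenever $\bar s\ge1/(2n)$. Symmetry and integration by parts give

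$$E\sum_{k=1}^m\mu_k\varphi(V_k)=E\sum_{j=1}^m\varphi(U_j)\,\partial_jg(U)=-E\Big[g(U)\sum_{j=1}^m\varphi'(U_j)\Big]\le\sqrt{nL}. \tag{11}$$

The last step uses that the $\varphi'(U_j)$ are independent and centered.

*Step 4: one node.* A log-concave density $f$ with distribution function $F$ and standard deviation $\sigma$ satisfies $\min\{F,1-F\}\le C\sigma f$ on its support (Bobkov, 1999, Proposition 4.1). The law of $\beta_I$ is log-concave, with variance at most $1/(4|I|)$.

Fix all coordinates except $Z_I$, and write $E_I$ for the expectation over $Z_I$. The values $V_a$ and $V_b$ are then fixed. The derivative $\partial V_k/\partial\beta_I$ lies in $[0,V_b-V_a]$ for $a<k<b$ and is zero for other $k$. Integrating by parts,

$$E_I[g\,(2Z_I-1)]=\int_0^1\frac{\partial g}{\partial\beta_I}F_I(1-F_I)\,d\beta_I\le C\,\frac{V_b-V_a}{\sqrt{|I|}}\;E_I\sum_{a<k<b}\mu_k. \tag{12}$$

Put $\Lambda=32(\ell+1)$. Call $I$ *typical* if

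$$V_b-V_a\le\frac{\Lambda|I|}n\qquad\text{and}\qquad\min\{V_a,1-V_b\}\ge\frac{\Delta_I}{4n}.$$

This event does not depend on $Z_I$. By (10), $\Delta_I\ge2$. So for a typical node, $\varphi(V_k)\ge\frac18\sqrt{\Delta_I/n}$ whenever $a<k<b$. Using (10) again,

$$\frac{V_b-V_a}{\sqrt{|I|}}\le C\Lambda\,2^{-\ell/2}n^{-1/2}\varphi(V_k).$$

The left side of (12) is always at most one. Therefore

$$J_I\le P(I\text{ is not typical})+C\Lambda\,2^{-\ell/2}n^{-1/2}\,E\sum_{a<k<b}\mu_k\varphi(V_k). \tag{13}$$

*Step 5: summing over the level.* For $1\le s\le m$, the binomial Chernoff bounds give

$$P(V_s>\Lambda s/n)\le e^{-\Lambda s/16},\qquad P(V_s<s/(4n))\le(e/4)^s.$$

The gap $V_b-V_a$ has the law of $V_{|I|}$. Both $V_a$ and $1-V_b$ stochastically dominate $V_{\Delta_I}$. By Step 1, the first terms in (13) sum over the level to at most

$$2^{\ell+2}\sum_{s\ge2}\Big(e^{-2(\ell+1)s}+2(e/4)^{2^{\ell-1}s}\Big)\le C2^{-\ell}.$$

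Each $k$ occurs in at most four of the second terms. By (11), these terms sum to at most $C\Lambda2^{-\ell/2}\sqrt L$. □

### C. Proof of Theorem 4

Let $T_1\ge\dots\ge T_m$ be the sorted values of $-\ln(1-U_j)$, for $1\le j\le m$. Each $T_k$ is a symmetric, nondecreasing function of the scores. Jointly in distribution, $T_k=\sum_{i=k}^mE_i/i$ for i.i.d. standard exponential variables $E_i$ (Rényi, 1953).

*Step 1: features.* Put $\theta=1/(3200\,\varepsilon\sqrt L)$, and take $\varepsilon_0\le1/3200$, so that $\theta\sqrt L\ge1$. Let $H$ be the largest power of two not exceeding $\max\{1,\theta^{2/3}\}$. Since $\varepsilon\ge1/m$, we have $H\le m^{2/3}$.

For large $m$, at least $L/4$ integers $j$ satisfy $m^{2/3}\le2^j\le m/2$. For each such $j$, select the $H$ ranks $k=2^j(1+i/H)$ with $0\le i<H$, and define

$$y_k=\theta\,2^{j/2}\,T_k/H.$$

Let $y$ be the vector of these features, and let $\Sigma y$ be the sum of its entries. The coefficient of $E_i$ in $\Sigma y$ is at most $(\theta/i)\sum_{2^j\le i}2^{j/2}\le4\theta/\sqrt i$. Hence $\mathrm{Var}(\Sigma y)\le16\theta^2L$.

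By Chebyshev's inequality, $\Sigma y$ lies in an interval of length $16\theta\sqrt L$ with probability at least $3/4$. So for some $s$, the ***band*** $\{s\le\Sigma y\le s+1\}$ has probability

$$\pi\ge\frac1{32\,\theta\sqrt L}=100\,\varepsilon. \tag{14}$$

*Step 2: independent bags are far apart.* For an independent copy $y'$, we claim that

$$\rho:=E\exp\big(-\tfrac12\|y-y'\|_1\big)\le e^{-c\kappa}. \tag{15}$$

For a selected rank $k$ belonging to $j$, put

$$W_k=\sum_{k\le i<k+2^j/H}\frac{E_i-E_i'}{i}.$$

This variable is symmetric, with $EW_k^2\ge2^{-j}/(2H)$ and $EW_k^4\le6(EW_k^2)^2$. By the Paley–Zygmund inequality, $|W_k|\ge2^{-j/2}/(2\sqrt H)$ with probability at least $1/24$.

Condition on all $E_i,E_i'$ with $i\ge k+2^j/H$. This fixes the features of all larger selected ranks, and $T_k-T_k'$ becomes $W_k$ plus a constant. By symmetry, $|y_k-y_k'|\ge\theta/(2H^{3/2})$ with conditional probability at least $1/48$. Applying this to the selected ranks one at a time gives

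$$\rho\le\exp\big(-cLH\min\{1,\theta H^{-3/2}\}\big).$$

If $\theta\le1$, the exponent has order $L\theta$, that is, $\sqrt L/\varepsilon$. If $\theta>1$, it has order $L\theta^{2/3}$, that is, $(L/\varepsilon)^{2/3}$. This proves (15).

*Step 3: a random pooling rule.* Let $\Pi$ be a Poisson process on the feature space with intensity $\nu(dz)=e^{\Sigma z-s}\,dz$. The orthant $O(y)=\{z:z\le y\}$ has measure $e^{\Sigma y-s}$, which lies in $[1,e]$ when $y$ is in the band.

Define $g_\Pi$ to be $0$ below the band and $1$ above it. Inside the band, let $g_\Pi=1$ exactly when $\Pi$ meets $O(y)$. This function is nondecreasing in $y$, so it is a pooling rule.

If $y$ and $y'$ both lie in the band, then

$$\nu\big(O(y)\cap O(y')\big)=e^{\Sigma\min(y,y')-s}\le e\cdot\exp\big(-\tfrac12\|y-y'\|_1\big). \tag{16}$$

*Step 4: the learner's error.* Suppose a learner has error $\varepsilon$ from $N$ examples. Its squared error restricted to the band is always at most $\pi$, and it is at most $\varepsilon$ with probability $0.99$. By (14), the expectation of this restricted error is at most $\pi/50$ for every $\Pi$.

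For a lower bound, fix the training inputs, the learner's randomness and a test point $y$ in the band. Let $O^*$ be the union of the orthants of the training points that lie in the band. The prediction depends on $\Pi$ only through $\Pi\cap O^*$.

Suppose that $\nu(O(y)\cap O^*)\le1/2$. Then $\Pi$ misses this intersection with probability at least $e^{-1/2}$. In that event, the test label is decided by $\Pi$ on $O(y)\setminus O^*$. This part of the process is independent of $\Pi\cap O^*$ and has total intensity between $1/2$ and $e$. The conditional variance of the label is therefore at least $e^{-e}(1-e^{-e})$, and the expected squared error is at least

$$e^{-1/2}e^{-e}(1-e^{-e})>1/30.$$

By (16) and Markov's inequality, the test point lies in the band and violates the supposition with probability at most $2eN\rho$. Consequently,

$$\frac{\pi-2eN\rho}{30}\le\frac\pi{50}.$$

With (14) and (15), this gives $N\ge\varepsilon/\rho\ge\varepsilon e^{c\kappa}$. Since $\kappa\ge\varepsilon^{-2/3}$, the last quantity is at least $e^{c\kappa/2}$ once $\varepsilon_0$ is small enough. This proves (a).

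For (b), suppose that a space of finite dimension $q$ has the stated property. Apply (4) with an orthonormal basis of this space. Each estimated coefficient has variance at most $1/N$, so $N=\lceil100q/\varepsilon\rceil$ examples give a learner with error $2\varepsilon$. Doubling $\varepsilon$ reduces $\kappa$ by a factor of at most two. Part (a) then yields $q\ge e^{c\kappa}$, after decreasing $c$ and $\varepsilon_0$. □
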